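# Nearly Optimal Gibbs Relaxation Times for Subspace Shrinkage

Claude

*Autonomous unpublished manuscript*

**Abstract.** The functional horseshoe (fHS) prior gives the parametric rate of posterior contraction on a chosen subspace and is fitted by Gibbs sampling. We ask how fast the sampler can be made by changing the prior. We work in Gaussian regression with known variance and equispaced design. The priors are flat on the subspace and are otherwise Gaussian scale mixtures in a fixed orthonormal basis, with $N$ scales whose joint law is arbitrary. Suppose the posterior attains the parametric rate on the subspace and the minimax rate uniformly over a Hölder ball of known smoothness $\alpha$. Then the relaxation time of the two-block Gibbs sampler, maximized over the data, is at least $k_n/\sqrt{\min(N,k_n)}$ up to logarithms, where $k_n\asymp n^{1/(2\alpha+1)}$. For every $N$ we construct a prior that attains both rates and, up to logarithms, this bound. Independent scales require a relaxation time of nearly $k_n$, however many there are. We also determine the trade-off for slower contraction rates. For the fHS prior with its recommended hyperparameter, the relaxation time exceeds $n^{k_n}$ with probability tending to one when the subspace contains the truth.

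## 1 Introduction

Shrinkage rules have been judged by their risk since James and Stein (1961). Their Bayesian versions are also judged by how easily the posterior can be sampled. Gaussian scale mixtures, such as the horseshoe (Carvalho et al., 2010) and normal–gamma priors (Griffin and Brown, 2010), are popular on both counts. They shrink strongly, and they come with a Gibbs sampler that alternates between coefficients and scales.

Shin, Bhattacharya and Johnson (2020) brought this approach to shrinkage towards a parametric family. Consider the model

$$Y=F_0+\varepsilon,\qquad \varepsilon\sim \mathrm N(0,\mathrm I_n),\qquad F_0=(f_0(1/n),\dots,f_0(n/n))^{\mathrm T}.\tag{1}$$

Their fHS prior uses about $k_n=\lceil n^{1/(2\alpha+1)}\rceil$ splines and gives the part of the fit outside a null subspace a single random scale. They prove contraction at the rate $n^{-1/2}$ on the subspace. For $\alpha$-smooth functions separated from it, they prove the minimax rate $n^{-\alpha/(2\alpha+1)}$ up to a logarithm. They also present the Gibbs sampler as a main advantage over discrete mixture priors. Wiemann and Kneib (2021) add a smoothing penalty to the construction.

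In this article we determine, up to logarithms, how far the two rates and fast mixing can be had together. We require the minimax rate uniformly over a Hölder ball, which includes the functions near the subspace that Shin et al. set aside. The table gives the smallest worst-case relaxation time among priors attaining both rates, ignoring logarithms.

| Scales, in a fixed orthonormal basis | Optimal relaxation time |
|---|---|
| One scale, any hyperprior | $k_n$ |
| Any number of independent scales | $k_n$ |
| $N\le k_n$ scales, any joint law | $k_n/\sqrt N$ |
| Any number of scales, any joint law | $\sqrt{k_n}$ |

Thus no prior in the class mixes in dimension-free time. Neither a global scale nor independent local scales can improve on $k_n$, but coupled local scales give a quadratic speed-up. The fHS prior itself is exponentially slower than the optimum for its class.

The closest earlier work is Agapiou et al. (2014). For a Gaussian prior with an inverse-gamma hyperprior on its amplitude, they show that the Gibbs sampler slows down as the dimension grows; see also Papaspiliopoulos et al. (2007). Rosenthal (1996) and Yang and Rosenthal (2023) bound mixing times for James–Stein type models, and Ascolani and Zanella (2024) give dimension-free bounds for regular hierarchical models. Biswas et al. (2022) and Nishimura and Suchard (2023) study samplers for particular families of shrinkage priors. Yang et al. (2016) show by example that posterior concentration does not imply rapid mixing in variable selection. These papers start from a given prior or family. Here the lower bound is deduced from the contraction rates and holds for every hyperprior, with no sparsity assumption.

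## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\|F\|_{2,n}=n^{-1/2}\|F\|$. Let $\mathcal F$ be the unit ball of $C^\alpha[0,1]$, with $\alpha>0$. The null space $\mathfrak L(\Phi_0)\subset\mathbb R^n$ has fixed dimension $d_0$ and projection matrix $\mathrm Q_0$. Expectation under (1) is $\mathbb E_0$. Constants $c,C$ and the meaning of "large $n$" depend only on $\alpha$ and $d_0$, unless stated otherwise.

Let $e_1,\dots,e_m$ be orthonormal and orthogonal to $\mathfrak L(\Phi_0)$, with $m\le n-d_0$ arbitrary. Partition $\{1,\dots,m\}$ into at most $N$ groups of any sizes. A *prior with $N$ scales* has the form

$$F=\Phi_0\gamma+\sum_{j=1}^m\theta_je_j,\qquad \pi(\gamma)\propto1,\qquad \theta_j\mid\tau\overset{\rm ind}{\sim}\mathrm N(0,\tau_j^2).$$

Here $\tau\in(0,\infty)^m$ is constant on groups and otherwise has an arbitrary law. All of these choices may depend on $n$. Put

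$$s_j=\tau_j^2/(1+\tau_j^2),\qquad y_j=e_j^{\mathrm T}Y,\qquad h_j=y_j^2/2 .$$

The fHS prior is the case $N=1$, $m=k_n-d_0$, with $1-s\sim\mathrm{Beta}(a,b)$.

If $\pi$ is the prior law of $s$, let $\nu$ be the probability measure proportional to $\prod_j(1-s_j)^{1/2}\pi(ds)$. The posterior is

$$\theta_j\mid s,Y\overset{\rm ind}{\sim}\mathrm N(s_jy_j,s_j),\qquad s\mid Y\sim\nu_h(ds)=e^{h^{\mathrm T}s-\Lambda(h)}\nu(ds),\tag{2}$$

where $\Lambda(h)=\log\int e^{h^{\mathrm T}s}d\nu\ge0$. We write $E_h$ and $\operatorname{Var}_h$ for moments under $\nu_h$. The parameter $\gamma$ is independent of $(\theta,s)$ a posteriori.

The *two-block Gibbs sampler* draws alternately from $\theta\mid s,Y$ and $s\mid\theta$. Its *relaxation time* $T(y)\in[1,\infty]$ is the smallest $T$ such that, under the posterior,

$$\operatorname{Var}G(\theta)\le T\,E\operatorname{Var}\{G(\theta)\mid s\}\quad\text{for all square-integrable }G.\tag{3}$$

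This is the inverse spectral gap of the $\theta$-chain. The number $1-1/T(y)$ is both its $L_2$ convergence rate and its largest lag-one autocorrelation (Liu et al., 1994). We put $\bar T=\sup_yT(y)$.

## 3 The sampling cost of subspace shrinkage

We say that a prior has *radii* $(\delta,\epsilon)$ if

$$\mathbb E_0\,\Pi(\|F-F_0\|_{2,n}>\delta\mid Y)\le\tfrac14\quad\text{for }F_0=0,\tag{4}$$

$$\mathbb E_0\,\Pi(\|F-F_0\|_{2,n}>\epsilon\mid Y)\le\tfrac14\quad\text{for all }f_0\in\mathcal F.\tag{5}$$

Throughout, $\delta\ge n^{-1/2}$ and $\epsilon\ge n^{-\alpha/(2\alpha+1)}$. Define

$$k=\epsilon^{-1/\alpha},\qquad \Gamma=\frac{k^2}{n^2\delta^2\epsilon^2},\qquad T_*=\min\Big\{\Gamma,\ \sqrt{\Gamma\max(1,k/N)}\Big\}.$$

At the parametric and minimax rates, $k\asymp\Gamma\asymp k_n$ and $T_*\asymp k_n/\sqrt{\min(N,k_n)}$.

By (2), the covariance matrix of $s$ is the derivative of its posterior mean with respect to $h$. The following lemma therefore limits how quickly a rapidly mixing posterior can react to the data.

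**Lemma 3.1** (Covariance of the scales). *Suppose $\bar T\le T<\infty$. Let $h\in[0,\infty)^m$ and $(c_j)\in\mathbb R^m$ be constant on groups, let $\mu_j=E_hs_j$, and let $\eta>0$. Then*

$$\operatorname{Var}_h\Big(\sum_jc_js_j\Big)\le B\sum_jc_j^2\mu_j(\mu_j+\eta)\tag{6}$$

*in each of the following cases.*

*(a) For some $g\ge1$, the $c_j$ vanish on all groups of size less than $g$, and $B=64\,TA\log A$ with $A=12+4T/g$.*

*(b) The scales of different groups are independent a priori, and $B=1024\,T\log(16T)$.*

### 3.1 Lower bound on the relaxation time

**Theorem 3.2.** *For large $n$, every prior with $N$ scales and radii $(\delta,\epsilon)$ satisfies*

$$\bar T\ge c\,T_*/\log n .$$

*If the scales of different groups are independent a priori, then $\bar T\ge c\,\Gamma/\log^2n$, whatever $N$ is.*

The theorem covers every hyperprior that could replace the Beta law in the fHS prior. It also covers every global–local Gaussian mixture on orthonormal coefficients.

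It can equally be read as a lower bound on contraction rates. If $\bar T$ is bounded by a power of $\log n$ and $\delta\asymp n^{-1/2}$, then $\epsilon$ is at least $n^{-\alpha/(2\alpha+2)}$ up to logarithms. This is the minimax rate for a function of two variables.

### 3.2 A prior attaining the bound

We may assume $N\le k$, since replacing a larger $N$ by $\lfloor k\rfloor$ changes $T_*$ by a bounded factor. Take the piecewise polynomials of degree $\lfloor\alpha\rfloor$ on $\lceil k\rceil$ equal intervals, a space of dimension $k'=(\lfloor\alpha\rfloor+1)\lceil k\rceil$. Put $g=\lceil k'/N\rceil$ and $m=Ng$. Choose $e_1,\dots,e_m$ so that their span together with $\mathfrak L(\Phi_0)$ contains these functions, evaluated at the design points. Split the indices into $N$ groups of size $g$, and set

$$\xi_0=\max\Big\{\frac g\Gamma,\sqrt{\frac g\Gamma}\Big\},\qquad \beta=\frac{m\xi_0}{n\delta^2},\qquad W=\frac m{\Gamma\xi_0},\qquad \xi_1=\beta\Big(1-\frac1n\Big)-1-\xi_0 .$$

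Draw a global parameter $\xi\in[\xi_0,\xi_1]$ with density proportional to $e^{-V(\xi)}$, where

$$V'(\xi)=4W\,\frac{1+2\xi}{1+\xi}\Big(\frac\xi{\xi_0}\Big)^{1/\log n}.\tag{7}$$

Given $\xi$, generate the common value $s_i$ of group $i$ by

$$w_i\overset{\rm iid}\sim\mathrm{Beta}(\xi,1),\qquad u_i=(1+\xi)w_i,\qquad s_i=(\xi_0+u_i)/\beta .\tag{8}$$

Let $\nu$ be the resulting law. The prior is $\pi(ds)\propto\prod_{i\le N}(1-s_i)^{-g/2}\nu(ds)$, which is proper because $s_i\le1-1/n$. Drawing $s\mid\theta$ amounts to one univariate draw of $\xi\mid\theta$, followed by $N$ independent univariate draws. Learning a common shape parameter for local scales is an idea used by Griffin and Brown (2010).

**Theorem 3.3.** *Suppose $\Gamma\ge\log^3n$. For large $n$, the prior (7)–(8) satisfies*

$$\bar T\le C\,T_*\log^5n$$

*and*

$$\mathbb E_0\,E\big(\|F-F_0\|_{2,n}^2\mid Y\big)\le\begin{cases}C\delta^2,&F_0\in\mathfrak L(\Phi_0),\\ C\epsilon^2,&f_0\in\mathcal F.\end{cases}$$

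By Markov's inequality this prior has radii $(C\delta,C\epsilon)$, so the first bound of Theorem 3.2 is sharp up to logarithms. The case $N=1$ shows the same for the second bound. The contraction rates themselves carry no logarithmic factor and need no separation from the null space.

Informally, the square root arises as follows. Take $N\asymp k_n$ and the optimal rates. Under the null, about a fraction $\xi_0$ of the scales lie well above their minimum, and the coefficients carry information about $\xi$ mainly through the number of these active scales. That number changes by a constant factor in about $k_n\xi_0$ iterations. A particular inactive scale waits about $1/\xi_0$ iterations to become active. The two times balance at $\xi_0=k_n^{-1/2}$.

## 4 Examples with a single scale

Theorem 3.2 concerns the worst data set. For $N=1$ we can also show slow mixing on typical data. We begin with the fHS prior.

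**Proposition 4.1.** *Consider the fHS prior with $0<a\le1$, $m\to\infty$ and $\log(1/b)/m\to\infty$. If $F_0\in\mathfrak L(\Phi_0)$, then $T(y)\ge m/(5b^2)$ with probability tending to one.*

These conditions hold throughout the range of $(a,b)$ in the contraction theorem of Shin et al. (2020). Their recommended value $b=\exp(-k_n\log n/2)$ gives $T(y)\ge n^{k_n}$. The posterior spreads $\log\tau^2$ over a range of order $1/b$, while the sampler moves it in steps of order $m^{-1/2}$. This is a quantitative relative of the behavior under improper posteriors described by Hobert and Casella (1996).

**Proposition 4.2.** *Let $N=1$ and $m\ge3$, suppose (4) holds, and put $r=\sqrt n\,\delta$. For every $y$,*

$$T(y)\ge\tfrac3{16}(m-2)\exp(-2r^2\|y\|^2/m)\;\Pi(\|\theta\|>2r\mid y).$$

For example, suppose $m\asymp k_n$ and the radii are fixed multiples of $n^{-1/2}$ and $n^{-\alpha/(2\alpha+1)}$. Take any $f_0\in\mathcal F$ with $2\epsilon\le\|(\mathrm I-\mathrm Q_0)F_0\|_{2,n}\le3\epsilon$. Then $\|y\|^2=O(m)$ with probability tending to one. By (5), for large $n$ the last factor is at least $1/2$ with probability at least $1/2$. Hence $T(y)$ is at least of order $k_n$ with probability at least $1/2-o(1)$, whatever the hyperprior.

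## 5 Conclusion

For Gaussian scale mixtures in a fixed orthonormal basis, the two contraction radii and the number of scales determine the best worst-case Gibbs relaxation time up to logarithms. At the optimal rates, changing the hyperprior of the fHS prior can reduce this time from exponential to about $k_n$. Coupled local scales reduce it to about $\sqrt{k_n}$, and no prior in the class does better.

The results count iterations of the exact two-block sampler and do not assert computational hardness. In model (1), both the fHS posterior and ours can be sampled directly by integrating out $\theta$. We have not treated non-centered samplers, local scales on non-orthogonal coefficients, or unknown variance. Whether Theorem 3.2 holds on typical data when $N>1$ remains open.

## Supplementary Material

We use two standard inequalities. The Gaussian Poincaré inequality states that $\operatorname{Var}G(\theta)\le s\,E\|\nabla G\|^2$ when $\theta$ is Gaussian with covariance $s\mathrm I$. The Efron–Stein inequality bounds the variance of a function of independent variables by the sum of its expected one-variable conditional variances.

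Put $r^2=n\delta^2$ and $R^2=n\epsilon^2$. Then $r\ge1$, $R^2\ge k$ and $\Gamma=k^2/(rR)^2\le k/r^2$.

### A. Proofs of the lower bounds

**Proof of Lemma 3.1.** Take $y_j=\sqrt{2h_j}$. Fix a group $\mathcal G$ of size $p\ge g$ and an index $j\in\mathcal G$. Write $s$ and $\mu$ for the common values of $s_j$ and $\mu_j$ on $\mathcal G$. Put

$$\bar\mu=\mu+\eta,\qquad \lambda=\frac1{2A\bar\mu},\qquad q=4\log A,\qquad \lambda_1=\lambda/q .$$

*Step 1: an exponential moment.* We show that

$$4y_j^2\bar\mu\le1\quad\Longrightarrow\quad E_h(e^{\lambda_1s}-1-\lambda_1s)\le2\lambda_1\mu .\tag{9}$$

The hypothesis says that $h_j\le A\lambda/4$. Form new data by adding $\lambda/p$ to each coordinate of $h$ in $\mathcal G$. The new posterior of the scales has density $e^{\lambda s}/M$ with respect to $\nu_h$, where $M=E_he^{\lambda s}$. With $H'=ph_j+\lambda$, the new posterior satisfies

$$E\big(e^{-t\|\theta_{\mathcal G}\|^2}\mid s\big)=(1+z)^{-p/2}\exp\Big(-\frac{H'sz}{1+z}\Big),\qquad z=2ts,\ t\geq 0.$$

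Let $\phi=\exp(-\lambda\|\theta_{\mathcal G}\|^2/p)$. Since $\log(1+z)\ge z/(1+z)$ and $H'\ge\lambda$,

$$E(\phi\mid s)\le e^{-\lambda s}.$$

Since $\log(1+z)\le z$ and $4\lambda H'/p\le(A+4)\lambda^2$,

$$e^{\lambda s}E(\phi^2\mid s)\ge e^{-\lambda s-(A+4)\lambda^2s^2}\ge1-(1+\sqrt{A+4})\lambda s\ge1-A\lambda s/2 .$$

Here we used $A\ge12$ and $e^{-u-v^2}\ge1-u-v$ for $u,v\ge0$. The Gaussian Poincaré inequality and $ue^{-u}\le1/2$ give

$$\operatorname{Var}(\phi\mid s)\le(2\lambda s/p)\,E(\phi\mid s)\le(2\lambda s/p)e^{-\lambda s}.$$

Applying (3) to $\phi$ at the new data yields

$$\frac{1-A\lambda\mu/2}M-\frac1{M^2}\le\frac{2T\lambda\mu}{pM}.$$

As $2T/p\le A/2$, we get $1-1/M\le A\lambda\mu\le1/2$. Hence $M-1\le2A\lambda\mu$.

For $u\ge0$,

$$e^u-1-u\le u+e\,\frac{e^{qu}-1}{e^q-1}.$$

The first term on the right suffices for $u\le1$. The second suffices for $u\ge1$, because $(e^{qu}-1)e^{-u}$ is increasing. Taking $u=\lambda_1s$ bounds the expectation in (9) by $\lambda_1\mu\{1+2eAq/(A^4-1)\}\le2\lambda_1\mu$.

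*Step 2: unbiased estimation of the scales.* Return to the data $y$. If $4y_j^2>\lambda_1$, put $\hat s_j=\theta_j/y_j$. Its conditional mean is $s$ and its conditional variance is $s/y_j^2\le4s/\lambda_1$. Otherwise put

$$\hat s_j=\frac{e^{-2y_j\theta_j}-1+2y_j\theta_j}{2y_j^2},$$

read as $\theta_j^2$ when $y_j=0$. Direct calculation gives conditional mean $s$ and conditional variance $4(e^{vs}-1-vs)/v^2$, where $v=4y_j^2$. This expression increases in $v$, and $v\le\lambda_1\le1/\bar\mu$, so (9) applies. In both cases,

$$E\operatorname{Var}(\hat s_j\mid s)\le8\mu/\lambda_1=64A(\log A)\,\mu\bar\mu .$$

The $\hat s_j$ are independent given the scales. For $G=\sum c_j\hat s_j$ we have $\operatorname{Var}_h(\sum c_js_j)\le\operatorname{Var}G$, so (3) proves (a).

*Step 3: independent scales.* The groups remain independent under $\nu_h$. It therefore suffices to show $\operatorname{Var}_h(ps)\le Bp\mu\bar\mu$ for each group. Take $g=p$ above. There are three cases.

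- If $p\ge T$, then $A\le16$ and (a) gives the bound.
- If $4y_j^2\bar\mu>1$, then (3) with $G=\sum_{j\in\mathcal G}\theta_j/y_j$ gives $\operatorname{Var}_h(ps)\le4Tp\mu\bar\mu$.
- Otherwise $pA\le16T$, and (9) gives $E_hs^2\le4\mu/\lambda_1$. Thus $p^2E_hs^2\le512\,T\log(16T)\,p\mu\bar\mu$. ∎

**Proof of Theorem 3.2.** Since $\bar T\ge1$ and $T_*\le\Gamma\le k\le n$, we may assume that $T=\bar T\le n$ and that $k$ exceeds a large constant. We follow the posterior along a path of exponential tilts. Controlling a measure through the covariances of its tilts is a theme of Chen and Eldan (2022), who use it for upper bounds on mixing times.

*Step 1: alternatives.* We use the usual hypercube of bumps (Tsybakov, 2009, Chapter 2). Let $K=\lfloor c_1k\rfloor$, and let $\varphi\neq0$ be smooth and supported in $(0,1)$. The functions $K^{-\alpha}\varphi(Kx-l+1)$, $l\le K$, have disjoint supports. Their linear combinations with small enough coefficients lie in $\mathcal F$. Their vectors of values have squared norm at least $cnK^{-2\alpha-1}$; normalize these vectors to get orthonormal $v_1,\dots,v_K$.

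Because $R^2=nk^{-2\alpha}$, a small enough $c_1\le1$ ensures that every vector

$$F_\zeta=\rho\sum_{l\le K}\zeta_lv_l,\qquad\zeta\in\{-1,1\}^K,\qquad\rho^2=100R^2/K\ge100,$$

comes from a function in $\mathcal F$.

Put $\kappa=10^{-3}$ and $g=\max(1,\kappa K/N)$. Let $\mathcal I$ be the union of the groups of size at least $g$. At most $\kappa K$ indices lie outside $\mathcal I$. Take $B$ from Lemma 3.1(a). For independent scales, instead take $\mathcal I=\{1,\dots,m\}$ and $B$ from Lemma 3.1(b). Set

$$t_1=20\rho^2\log n,\qquad\eta=1/(Bt_1).$$

We will derive a contradiction from the assumption

$$176\,Br^2t_1\le\kappa K.\tag{10}$$

*Step 2: a starting point.* By (4), Markov's inequality and a Gaussian tail bound, there are data $y^0$ with $\max_jh_j^0\le2\log n$ and $\Pi(\|\theta\|\le r\mid y^0)\ge1/2$. Also,

$$\Pi(\|\theta\|\le r\mid s,y^0)\le e^{r^2}\prod_j(1+2s_j)^{-1/2}\le\exp\Big(r^2-\tfrac12\sum_js_j\Big).$$

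The right side is less than $1/4$ when $\sum s_j>6r^2$. Therefore

$$\nu_{h^0}\Big(\sum_js_j\le6r^2\Big)\ge\tfrac14 .\tag{11}$$

By (2), this implies $\Lambda(h^0)\le12r^2\log n+\log4\le r^2t_1$. Replace $h^0$ by its group averages, which changes neither $\nu_{h^0}$ nor $\Lambda(h^0)$.

Define $c_j(h)=\eta/\{\eta+\mu_j(h)\}$ for $j\in\mathcal I$ and $c_j(h)=0$ otherwise. Let $\Psi(h)=\sum_jc_j\mu_j$. Under $\nu_h$, the variable $\sum c_js_j$ has mean $\Psi$. By (6), its variance is at most $B\eta\Psi=\Psi/t_1\le\Psi$. Chebyshev's inequality and (11) give $(\Psi(h^0)-6r^2)_+^2\le4\Psi(h^0)$, so $\Psi(h^0)\le16r^2$.

*Step 3: the path.* Solve $\dot h_j=c_j(h)^2$ on $[0,t_1]$ from $h^0$, and call the endpoint $h^1$. The vector field is smooth, bounded and constant on groups. Since $\partial\Psi/\partial\mu_j=c_j^2$ and $\partial\mu_j/\partial h_l=\operatorname{Cov}_h(s_j,s_l)$, inequality (6) gives

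$$\dot\Psi=\operatorname{Var}_h\Big(\sum_jc_j^2s_j\Big)\le\Psi/t_1 .$$

Hence $\Psi\le16er^2\le44r^2$ along the path. As $\dot\Lambda=\sum c_j^2\mu_j\le\Psi$, assumption (10) gives

$$\Lambda(h^1)\le45r^2t_1\le R^2 .$$

Moreover,

$$\sum_{j\in\mathcal I}(1-\dot h_j)\le2\sum_{j\in\mathcal I}(1-c_j)=2\Psi/\eta\le88Br^2t_1 .$$

Averaging over time shows that at most $176Br^2t_1$ indices in $\mathcal I$ have $h^1_j<t_1/2$. The set $J=\{j\le m:h_j^1<t_1/2\}$ therefore has at most $2\kappa K$ elements.

*Step 4: the posterior misses an alternative.* Draw $\zeta$ uniformly and generate $Y$ from $F_0=F_\zeta$. Put $\theta_{0j}=e_j^{\mathrm T}F_0$ and $h'_j=(y_j+\theta_{0j})^2/2$. Each $y_j+\theta_{0j}$ is centered and sub-Gaussian, with variance proxy at most $4\rho^2+1\le5\rho^2$. Thus

$$P\big(\max_jh_j'>t_1/2\big)\le2/n,\qquad E\sum_{j\in J}h'_j\le R^2/2,\qquad E\|\mathrm Q_0F_0\|^2\le100\,d_0R^2/K .$$

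With probability at least $0.7$, we have $\max_jh'_j\le t_1/2$, $\sum_Jh_j'\le5R^2$ and $\|\mathrm Q_0F_0\|\le R$. On this event, since $0<s_j<1$,

$$\Lambda(h')\le\Lambda(h^1)+\sum_{j\in J}h'_j\le6R^2 .$$

By (2), $E(e^{\theta_0^{\mathrm T}\theta}\mid Y)=e^{\Lambda(h')-\Lambda(h)}\le e^{6R^2}$.

Suppose $F$ lies in the support of the prior and $\|F-F_0\|\le R$. The component of $F_0$ orthogonal to $\mathfrak L(\Phi_0)$ and to all $e_j$ then has norm at most $R$, so $\|\theta_0\|^2\ge98R^2$. Also $\|\theta-\theta_0\|\le R$, so $\theta_0^{\mathrm T}\theta\ge49R^2$. By Markov's inequality, such $F$ have posterior probability at most $e^{-43R^2}\le1/2$. The average over $\zeta$ of the left side of (5) is therefore at least $0.35$, a contradiction.

*Step 5: conclusion.* Since (10) fails, $B\ge c\Gamma/\log n$. In case (a), $B\le CT$ if $T\le g$, and $B\le CT^2(\log n)/g$ otherwise. As $g\ge c\max(1,k/N)$, the first bound follows. In case (b), $B\le CT\log n$, which gives the second. ∎

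### B. Proof of Theorem 3.3

Put $\ell=\log n$ and $T_0=g/\xi_0=\min(\Gamma,\sqrt{g\Gamma})\asymp T_*$. From the definitions and $k\le m\le Ck$,

$$T_0\ge\max(1,1/\xi_0),\qquad \frac{T_0W}N=\frac g{\max(1,\xi_0)},\qquad W\xi_0\ge1,\qquad m\le\beta W\le CR^2\le Cn,$$

$$\Gamma\le\beta/\xi_0\le n,\qquad\beta\ge\max(g,\ell^{3/2}),\qquad4W\le V'\le22W .$$

In particular, $\xi_1\ge\max(2\xi_0,3)$ for large $n$.

We use the following elementary inequality. Let $p$ be a positive density on an interval, with distribution function $P$, and let $I$ be a positive weight. For $G\in C^1$,

$$\operatorname{Var}_pG\le\Big(\int\frac{P(1-P)I}p\Big)\,E_p\Big(\frac{G'^2}I\Big).\tag{12}$$

Indeed, Cauchy–Schwarz gives $\{G(u')-G(u)\}^2\le E_p(G'^2/I)\int_u^{u'}I/p$. Integrate this against $p(u)p(u')$ over $u<u'$.

Let $H_i$ be the sum of the $h_j$ in group $i$, and put $\lambda_i=H_i/\beta$. Given $\xi$ and $Y$, the $u_i$ are independent with densities proportional to $u^{\xi-1}e^{\lambda_iu}$ on $(0,1+\xi)$. We first study one group and drop the index $i$. The Fisher information about $u$ in the coefficients of the group, under the Gaussian law in (2), is

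$$I(u)=\frac g{2(\xi_0+u)^2}+\frac{2\lambda}{\xi_0+u}.$$

Define $\mathcal E(G)=E(G'^2/I)$, and

$$Z(\xi)=\int_0^1\xi w^{\xi-1}e^{\lambda(1+\xi)w}\,dw,\qquad d=\partial_\xi\log Z .$$

**Lemma B.1.** *Let $\lambda\ge0$, $\xi\in[\xi_0,\xi_1]$ and $G\in C^1[0,1+\xi_1]$. With moments taken given $\xi$ and $Y$:*

*(i) $d\ge\lambda$, and $d\le3\lambda$ if $\lambda\le1$. The function $d\,(1+\xi)/(1+2\xi)$ is nonincreasing in $\xi$.*

*(ii) $\operatorname{Var}G(u)\le3T_0\ell\,\mathcal E(G)$.*

*(iii) $\{\partial_\xi EG(u)\}^2\le CT_0\ell^3\,\xi^{-1}(W/N+d)\,\mathcal E(G)$.*

**Proof.** (i) The case $\lambda=0$ is trivial. Otherwise put $z=\lambda(1+\xi)$ and expand the exponential:

$$Z=\sum_{j\ge0}\frac{z^j}{j!}\frac\xi{\xi+j},\qquad Z'=\lambda\sum_{j\ge0}\frac{z^j}{j!}\Big\{\frac\xi{\xi+j+1}+\frac{1+\xi}{(\xi+j+1)^2}\Big\}.\tag{13}$$

Subtracting term by term gives $d=\lambda(1+\psi)$, where

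$$Z\psi=\sum_{j\ge1}\frac{z^j}{j!}\frac j{(\xi+j)(\xi+j+1)^2}=z\sum_{j\ge0}\frac{z^j}{j!}a_j,\qquad a_j=\frac1{(\xi+j+1)(\xi+j+2)^2}.$$

Since $j/(\xi+j+1)^2\le1/\{4(1+\xi)\}$, we have $0<\psi\le1/\{4\xi(1+\xi)\}$. Thus $\psi\le1/8$ if $\xi\ge1$. If $\xi,\lambda\le1$, then $Z\ge1$ gives $\psi\le(e^2-1)/4<2$. This proves the bounds on $d$.

The $a_j$ decrease in both $j$ and $\xi$, so $\partial_\xi\log(Z\psi)\le1/(1+\xi)+\lambda$. As $d\ge\lambda$, it follows that $\partial_\xi\log\psi\le1/(1+\xi)$. Hence

$$\partial_\xi\log d\le\frac\psi{(1+\psi)(1+\xi)}\le\frac1{(1+2\xi)^2(1+\xi)}\le\partial_\xi\log\frac{1+2\xi}{1+\xi}.$$

(ii) The law of $u$ satisfies

$$\frac{P(u)}{p(u)}=ue^{-\lambda u}\sum_{j\ge0}\frac{(\lambda u)^j}{j!\,(\xi+j)}\le\min\Big\{\frac u\xi,\frac1{\lambda\min(1,\xi)}\Big\}.$$

The second bound uses $\xi+j\ge(j+1)\min(1,\xi)$. The integral in (12) is therefore at most

$$\Big\{\frac g{2\xi}+\frac2{\min(1,\xi)}\Big\}\int_0^{1+\xi}\frac{du}{\xi_0+u}\le3T_0\ell .$$

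(iii) Before tilting, $u=(1+\xi)U^{1/\xi}$ with $U$ uniform. Its derivative in $\xi$ is

$$v=w+\frac{1+\xi}\xi\,w\log(1/w),\qquad w=\frac u{1+\xi}.$$

Differentiating under the integral sign gives

$$d=\lambda Ev,\qquad\partial_\xi EG=E(vG')+\lambda\operatorname{Cov}(G,v).\tag{14}$$

We first bound the covariance term. Since $0\le1-w-w\log(1/w)\le1-w$,

$$(v-1)^2\le(1-w)^2+\xi^{-2}w^2\log^2w .$$

The integral of the right side against $\xi w^{\xi+j-1}dw$ is

$$\frac{2\xi}{(\xi+j)(\xi+j+1)(\xi+j+2)}+\frac2{\xi(\xi+j+2)^3}\le\frac{2(1+\xi)^2}{\xi(\xi+j+1)^3}.$$

Sum with weights $z^j/(j!Z)$, multiply by $\lambda^2$, and shift the index. Since $j/(\xi+j)^3\le4/(\xi+j+1)^2$ for $j\ge1$, comparison with (13) gives

$$\lambda^2\operatorname{Var}v\le\frac{2\lambda(1+\xi)}{\xi Z}\sum_{j\ge1}\frac{z^j}{j!}\frac j{(\xi+j)^3}\le\frac{8d}\xi .$$

By (ii), the square of the covariance term in (14) is at most $24T_0\ell\,(d/\xi)\,\mathcal E(G)$.

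For the other term, $\{E(vG')\}^2\le E(v^2I)\,\mathcal E(G)$. Put $\tilde v=v/(\xi_0+u)$. Since $\xi_0/(1+\xi)\ge1/n$,

$$0\le\tilde v\le\frac{w\log(e/w)}{\xi(w+1/n)}\le\frac{2\ell}\xi,\qquad E(v^2I)\le\frac g2E\tilde v^2+\frac{4\ell d}\xi .$$

If $\xi_0\ge1$, then $gE\tilde v^2\le4\ell^2g/(\xi\xi_0)=4\ell^2T_0W/(N\xi)$, as required.

Suppose $\xi_0<1$. On $\{\lambda u\ge1\}$ we have $\tilde v\le\lambda v$. On the complement, the density of $w$ is at most $e\,\xi w^{\xi-1}$. Hence

$$E\tilde v\le d+e\int_0^1\frac{\log(e/w)}{w+1/n}\,dw\le d+C\ell^2,$$

and $gE\tilde v^2\le Cg\ell(d+\ell^2)/\xi$. In this case $g\le T_0$ and $g=T_0W/N$, which proves (iii). ∎

**The relaxation time.** We split the variance between the local and global levels, as in the two-scale method of Grunewald et al. (2009). By density, it suffices to prove (3) for bounded $G$. The function $\bar G(u)=E(G\mid u)$ is smooth, because all $s_i\ge\xi_0/\beta>0$. The scores of different groups are orthogonal, so the Cramér–Rao inequality gives

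$$\sum_i(\partial_i\bar G)^2/I_i\le\operatorname{Var}(G\mid u).$$

Let $\mathcal E_\xi$ be the expectation of the left side given $\xi$. Then $E\mathcal E_\xi\le E\operatorname{Var}(G\mid s)$. With $\tilde G(\xi)=E(\bar G\mid\xi)$,

$$\operatorname{Var}G=E\operatorname{Var}(G\mid s)+E\operatorname{Var}(\bar G\mid\xi)+\operatorname{Var}\tilde G(\xi).\tag{15}$$

By Efron–Stein and Lemma B.1(ii), the middle term is at most $3T_0\ell\,E\mathcal E_\xi$.

For the last term, put $D(\xi)=\sum_id_i(\xi)$. Differentiate $\tilde G$ one factor of the product measure at a time. Apply Lemma B.1(iii) to each factor with the other coordinates fixed, and then use Cauchy–Schwarz. This gives

$$\tilde G'(\xi)^2\le CT_0\ell^3\,\frac{W+D(\xi)}\xi\,\mathcal E_\xi .\tag{16}$$

Let $p$ and $P$ now denote the posterior density and distribution function of $\xi$, and put $\varrho=D/V'$. Then $(\log p)'=V'(\varrho-1)$. By (7) and Lemma B.1(i), $\varrho(\xi)\xi^{1/\ell}$ is nonincreasing. Thus $p$ is unimodal, with a mode $\xi^*$.

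Put $t=|\log(\xi/\xi^*)|/\ell\in[0,1]$. We have $\varrho\ge e^t$ to the left of the mode and $\varrho\le e^{-t}$ to the right. Hence

$$\frac{1+\varrho}{|1-\varrho|}\le\coth(t/2)\le\frac3t .$$

Beyond $\xi$, in the direction away from the mode, $\log p$ decreases at rate at least $W|1-\varrho(\xi)|$. The support has length at most $\beta$, so

$$\frac{P(1-P)}p\le\min\Big\{\beta,\frac1{W|1-\varrho|}\Big\}.$$

Now use $W+D\le22W(1+\varrho)$ and $\beta W\le Cn$, treating $\varrho\le2$ and $\varrho>2$ separately. We obtain

$$\int\frac{P(1-P)}p\,\frac{W+D}\xi\,d\xi\le C\ell\int_0^1\min(n,1/t)\,dt\le C\ell^2 .$$

By (12) and (16), $\operatorname{Var}\tilde G\le CT_0\ell^5E\mathcal E_\xi$. Substituting in (15) proves $T(y)\le CT_0\ell^5$ for every $y$.

**Risk on the null space.** For every $F_0$, the null component contributes $2d_0$ to $\mathbb E_0E(\|F-F_0\|^2\mid Y)$. If $F_0\in\mathfrak L(\Phi_0)$, then $y\sim\mathrm N(0,\mathrm I_m)$, and it remains to bound $\|\theta\|^2$.

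Let $H=\sum_iH_i$ and $\Omega=\{H\le m,\ \max_iH_i\le\beta\}$. Since $\beta\ge g$, Chernoff's bound gives

$$P(\Omega^c)\le e^{-0.15m}+Ne^{-0.15\beta}=O(n^{-2}).$$

As $E(\|\theta\|^2\mid Y)\le m+2H$, the contribution of $\Omega^c$ is $O(1)$ by Cauchy–Schwarz.

On $\Omega$, Lemma B.1(i) gives $D\le3m/\beta\le3W$, so $(\log p)'\le-W$. Comparison with an exponential law gives $E(\xi\mid Y)\le\xi_0+1/W\le2\xi_0$. Also $E(u_i\mid\xi,Y)\le e^2\xi$. For $\xi\ge1$ this follows from $u_i\le2\xi$. For $\xi<1$, the tilt multiplies the density by at most $e^2$, and the untilted mean is $\xi$. Therefore $E(s_i\mid Y)\le C\xi_0/\beta=Cr^2/m$, and

$$E(\|\theta\|^2\mid Y)\le\sum_i(g+2H_i)E(s_i\mid Y)\le Cr^2 .$$

**Risk on the Hölder ball.** For $f_0\in\mathcal F$, Taylor's theorem bounds the squared distance from $F_0$ to the model space by $Cnk^{-2\alpha}=CR^2$. With $\theta_{0j}=e_j^{\mathrm T}F_0$, we have $\mathbb E_0\|y-\theta_0\|^2=m$ and

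$$E(\|\theta-y\|^2\mid Y)\le m+2\sum_iH_iE\{(1-s_i)^2\mid Y\}.\tag{17}$$

If $H\le44\beta W$, this is at most $CR^2$.

Otherwise $D\ge H/\beta$ implies $(\log p)'\ge H/(2\beta)$, so $E\{(\xi_1-\xi)^2\mid Y\}\le8\beta^2/H^2$. Write

$$1-s_i=\frac1n+\frac{\xi_1-\xi}\beta+\frac{\Delta_i}\beta,\qquad\Delta_i=1+\xi-u_i .$$

If $\xi<1$, then $\Delta_i\le2\le\xi_1-\xi$. If $\xi\ge1$, then given $\xi$ the variable $\Delta_i$ is stochastically smaller than an exponential variable of rate $\lambda_i$. It is also stochastically smaller than its untilted version, whose second moment is at most $2$. Hence $\lambda_iE(\Delta_i^2\mid\xi,Y)\le2$.

The sum in (17) is therefore at most $C(H/n^2+1/H+N/\beta)$. Since $\mathbb E_0H\le Cn$ and $N\le m\le CR^2$, the total risk is at most $CR^2$. Dividing both risk bounds by $n$ completes the proof. ∎

### C. Proofs for a single scale

**Proof of Proposition 4.1.** With probability tending to one, $H=\|y\|^2/2\le m$. The posterior density of $s$ is proportional to $bs^{b-1}L(s)$, where $L(s)=(1-s)^{a-1+m/2}e^{Hs}$. For $m\ge4$ we have $|L(s)-1|\le2me^ms$, so

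$$\int_0^1bs^{b-1}|L(s)-1|\,ds\le2bme^m\to0 .$$

Thus the posterior law of $-b\log s$ converges in total variation to the standard exponential law, uniformly over $H\le m$. It follows that $\operatorname{Var}(\log s)\ge\{1-o(1)\}/b^2$.

Take $G=\log\|\theta\|^2$. Given $s$, the variable $\|\theta\|^2/s$ is noncentral $\chi^2_m$ with noncentrality $2Hs$. So $E(G\mid s)$ equals $\log s$ plus a nondecreasing function of $s$, and $\operatorname{Var}G\ge\operatorname{Var}(\log s)$. The Gaussian Poincaré inequality gives

$$\operatorname{Var}(G\mid s)\le4E(s/\|\theta\|^2\mid s)\le4/(m-2).$$

The claim follows from (3). ∎

**Proof of Proposition 4.2.** The joint posterior of $(s,\theta)$ at $y$ has density $e^{y^{\mathrm T}\theta}/M$ with respect to the posterior at $y=0$, for a normalizing constant $M$. The latter posterior is spherically symmetric in $\theta$. For functions of $(s,\|\theta\|)$, we may therefore replace $e^{y^{\mathrm T}\theta}$ by its spherical average. This average increases with $\|\theta\|$ and lies between $1$ and $\exp\{\|y\|^2\|\theta\|^2/(2m)\}$.

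By monotonicity, $\Pi(\|\theta\|\le r\mid y)$ is largest at $y=0$. By (4), its value there is at least $3/4$. For $G=(1-\|\theta\|/(2r))_+$, this gives $EG^2\ge3/(16M)$. By Cauchy–Schwarz,

$$\operatorname{Var}G\ge\frac3{16M}\,\Pi(\|\theta\|>2r\mid y).$$

At $y=0$ we have $E(s/\|\theta\|^2)=1/(m-2)$. The Gaussian Poincaré inequality then gives

$$E\operatorname{Var}(G\mid s)\le E\Big(\frac s{4r^2}\mathbf 1\{\|\theta\|\le2r\}\Big)\le\frac{\exp(2r^2\|y\|^2/m)}{M(m-2)} .$$

The claim follows from (3). ∎
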